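# On Private Fair Learning with a Non-Private Auditor

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for subgroup fairness rely on an *auditor*, an oracle that searches a large class of groups for one that is treated unfairly. We ask whether efficient, differentially private fair learning requires this auditor to be private. For groups as simple as age thresholds, no private auditor exists. We show that none is needed, and that polynomial running time costs essentially no extra data.

When features are public and protected attributes and labels are private, we give an $\epsilon$-differentially private, oracle-efficient algorithm for every hypothesis class of VC dimension $d$ and *every* class of groups. It comes within $\alpha$ of the best randomized classifier in error plus unfairness on samples of size $O(d/(\epsilon\alpha^3))$. This is optimal in the worst case, even among inefficient algorithms. We then protect whole records by combining the same non-private auditor with a private learner for the hypothesis class alone. For finite hypothesis classes, the resulting sample size is optimal up to a factor $\sqrt{\ln(1/\delta)}$.

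## 1 Introduction

A classifier can have equal error rates across races and across genders while mistreating a combination of the two. Kearns et al. [2018] therefore require fairness for every group in a class $\mathcal G$, which may be infinite. They find the best fair mixture over a hypothesis class $\mathcal H$ with two optimization oracles. One fits hypotheses, and the other, the auditor, finds the group with the largest violation.

Cummings et al. [2019] proposed a differentially private version of this algorithm with an unusual feature: all the noise goes to the learner, and the auditor responds exactly to the raw data. Their analysis does not account for the auditor. When two groups are nearly tied, one record can switch the auditor's choice, and with it the costs of a constant fraction of the sample. Moreover, their Theorem 3 cannot hold without a condition on $\mathcal H$, since thresholds on the real line are not privately learnable [Bun et al., 2015, Alon et al., 2019].

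The obvious repair is to make the auditor private, but this is often impossible. Suppose that the groups are thresholds on a real-valued attribute. A violated threshold must split the sample, so naming one amounts to finding an interior point, which cannot be done privately on an infinite domain [Bun et al., 2015]. Yet the groups found during training are never published. This suggests taking the design of Cummings et al. seriously. *Can an efficient private learner use an ordinary, non-private auditor for an arbitrary class of groups, and how much data does it need?*

### 1.1 Our Contributions

We answer this question in three steps. The second and third are our main results.

First, we show that a guarantee valid for all $\mathcal G$ needs $\Omega(\ln|\mathcal H|/(\epsilon\alpha^3))$ records (Theorem 1). This holds with unlimited computation, even if only the protected attributes are private.

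Second, we match this bound with an oracle-efficient algorithm when features are public (Theorem 2). It satisfies pure differential privacy, needs only finite VC dimension of $\mathcal H$, and assumes nothing about $\mathcal G$ beyond its oracle.

Third, we protect whole records (Theorem 3). The sample size is $O(\ln|\mathcal H|\sqrt{\ln(1/\delta)}/(\epsilon\alpha^3))$ for explicitly listed classes. The algorithm is also oracle-efficient for classes with small separator sets or efficient private proper learners. Corollary 1 gives the guarantee that Cummings et al. sought for all these classes.

Our algorithm assigns fractional labels to a small random subsample and then fits a mixture to them. A labeling is scored by how close it lies to a mixture that is accurate and fair on the whole sample. The auditor is used only to compute the value of this score, which is stable even when the worst group is not. The score is convex, so the labels can be sampled in polynomial time.

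Three limitations remain. Privacy requires the oracles to be exact. The polynomial in the running time is large. Finally, optimality is in the worst case over $\mathcal G$, and faster rates are possible when there are few groups.

### 1.2 Related Work

Jagielski et al. [2019] privatize both the learner and the auditor for a list of $k$ disjoint groups. Their error decays as $\sqrt{kd/(\epsilon n)}$, multiplied by the inverse mass of the smallest group and a bound on the dual variables. For general VC classes, their learner runs the exponential mechanism over labelings of the sample. Later work on private fair or worst-group learning also treats explicitly listed groups [Lowy et al., 2023, Zhou and Bassily, 2024, Xue and Yu, 2026]. For the related problem of multi-group learning, Zhang et al. [2026] note that their privacy-based method must enumerate $\mathcal H$ and $\mathcal G$.

Neel et al. [2019] give oracle-efficient private learners and synthetic data for classes with small separator sets. Applying their synthetic data to fairness would impose this condition on $\mathcal G$ too. Block et al. [2024] replace it by public unlabeled data, for losses that are sums over records. Unfairness is not such a sum, and the inputs of our groups are private. To our knowledge, no earlier oracle-efficient private algorithm handles arbitrary $\mathcal G$. If time is no concern, one can run the exponential mechanism [McSherry and Talwar, 2007] over mixtures of $O(1/\alpha^2)$ hypotheses, but there are $|\mathcal H|^{O(1/\alpha^2)}$ of them.

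Relabeling a subsample before calling a private learner is due to Beimel et al. [2015]. Li et al. [2025] score a labeling by minimizing, over hypotheses, disagreement on the subsample plus error on the rest. Both enumerate binary labelings. Our score is a convex version of the latter, and the privacy analysis of its continuous labels (Lemma 6) is what preserves the optimal rate. We implement it by log-concave sampling, following Bassily et al. [2014]. Our fitting step uses the no-regret method of Freund and Schapire [1996] with one weight per record, as in private boosting [Bun et al., 2020].

## 2 Preliminaries

A record $z=(x,a,y)$ consists of features $x$, protected attributes $a$, and a label $y\in\{0,1\}$. A sample is $Z=(z_1,\dots,z_n)$. Hypotheses $h\in\mathcal H$ are binary functions of $x$, and groups $g\in\mathcal G$ are binary functions of $(x,a)$. We write $\Delta(\mathcal H)$ for the finite mixtures of hypotheses, and $p(x)=\mathbb E_{h\sim p}h(x)$.

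Throughout, $\epsilon\in(0,1]$ and $1/\alpha$ is a positive integer. All unspecified constants are absolute.

### 2.1 Differential Privacy

**Definition 1** ([Dwork et al., 2006]). Two samples are *neighbors* if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-*differentially private* if, for all neighbors $Z,Z'$ and all events $E$,
$$\Pr[\mathcal A(Z)\in E]\le e^\epsilon\Pr[\mathcal A(Z')\in E]+\delta .$$
It is private *with public features* if this holds for all neighbors that have the same $x_1,\dots,x_n$.

The second notion covers the setting of Jagielski et al. [2019], in which a firm knows its customers' features but must not learn their protected attributes. Under the first notion, $x$ may contain a copy of $a$. The standard tools we use are stated in Appendix A.

### 2.2 Subgroup Fairness

The error of $p$ is $err^Z(p)=\frac1n\sum_i|p(x_i)-y_i|$. Let $I=\{i:y_i=0\}$, let $g_i=g(x_i,a_i)$, and let $\bar g$ be the mean of $g_i$ over $I$.

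**Definition 2** (False positive subgroup unfairness [Kearns et al., 2018]).
$$\Gamma^Z(p)=\max_{g\in\mathcal G}\ \frac1n\Big|\sum_{i\in I}(g_i-\bar g)\,p(x_i)\Big| .$$

The term for $g$ is the mass of its negative records times the gap between its false positive rate and the overall one. We work with a fixed sample and discuss populations at the end of Section 5.

### 2.3 Oracles and Audit Objectives

A *cost-sensitive classification oracle* for a class takes points with real costs and returns a member that minimizes the total cost of the points it labels 1. Ties may be broken by any fixed rule. An algorithm is *oracle-efficient* if it runs in polynomial time given such oracles for $\mathcal H$ and $\mathcal G$. Neither oracle is private.

Our algorithm uses only the following properties of the objective.

**Definition 3.** An *audit objective* assigns to each sample a function $F_Z(p)$ with three properties.

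1. It is the maximum of finitely many affine functions of $(p(x_1),\dots,p(x_n))$. Their coefficients are rationals of polynomial length, and each slope is at most $2/n$ in absolute value.
2. For all $p$ and all neighbors, $|F_Z(p)-F_{Z'}(p)|\le3/n$.
3. A maximizing affine function at any given prediction vector can be found oracle-efficiently.

The *excess* of a classifier is its value minus $F_Z^*=\min_{p\in\Delta(\mathcal H)}F_Z(p)$.

**Lemma 1.** *For every $\mathcal G$, the function $err^Z+\Gamma^Z$ is an audit objective. So is $\max\{err^Z-\nu,\ \Gamma^Z-\gamma\}$ for rational $\nu,\gamma$.*

*Proof.* Property 1 is immediate. For property 3, rewrite the sum in Definition 2 as $\sum_{i\in I}g_i(p(x_i)-\bar p)$, where $\bar p$ is the mean prediction over $I$. Two calls to the oracle for $\mathcal G$ maximize its absolute value.

For property 2, deleting $i$ from $I$ decreases the sum by $(g_i-\bar g)(p(x_i)-\bar p_{-i})$, where $\bar p_{-i}$ is the mean over $I\setminus\{i\}$. If $I=\{i\}$, the change is zero. A replacement is a deletion and an insertion, so $\Gamma^Z$ changes by at most $2/n$. The error changes by at most $1/n$. □

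The first objective extends the one in Definition 7 of Cummings et al. [2019] to subgroups and mixtures. The second will handle constrained learning.

## 3 Beating the Cube Root is Impossible

For the lower bound we make the learner's task as easy as we can. It has unlimited time, may output any function $f(x,a)\in[0,1]$, and must protect only the attributes.

**Theorem 1.** *There are constants $c,C>0$ such that the following holds whenever $C\ln(2+\epsilon n)\le d\le\epsilon n/C$ and $\delta\le c\epsilon$. There are classes $\mathcal H,\mathcal G$ with $\ln|\mathcal H|\le d$ for which every algorithm that is $(\epsilon,\delta)$-differentially private under changes to one record's attribute has, on some sample of size $n$, expected excess at least*
$$c\Big(\frac{d}{\epsilon n}\Big)^{1/3}$$
*for the objective $err^Z+\Gamma^Z$.*

The proof makes a fair classifier reveal many bits, each determined by only $O(1/\epsilon)$ records. Mixtures over a small class can encode these bits by the following lemma, which is proved in Appendix B. It is a simple form of a known property of random polytopes [Litvak et al., 2005].

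**Lemma 2.** *For $k\ge2$ and $0<\rho\le1/2$, some $W\subseteq\{\pm1\}^k$ with $|W|\le2(k/\rho)^2e^{4\rho^2k}$ contains $[-\rho,\rho]^k$ in its convex hull.*

*Proof of Theorem 1.* Set
$$t=\lceil1/\epsilon\rceil,\quad N=n/t,\quad k=\lfloor d^{1/3}N^{2/3}/36\rfloor,\quad s=\lfloor n/(18k)\rfloor,\quad\rho=t/s .$$
Then $\epsilon n/2\le N\le\epsilon n$. For large $C$ we have $k\ge2$ and $18k/N\le\rho\le36k/N\le1/2$. It follows that $\rho^2k\le d/36$, so Lemma 2 gives $W$ with $\ln|W|\le2\ln N+d/9\le d$.

*The classes.* The attributes are the $2k$ *cells* $j=(u,b)\in[k]\times\{\pm1\}$, and $\mathcal G$ contains all sets of cells. A feature is a cell or one of the symbols $0,1$. For each $w\in W$, the class $\mathcal H$ contains the hypothesis
$$h_w(0)=0,\qquad h_w(1)=1,\qquad h_w(u,b)=(1+bw_u)/2 .$$

*The samples.* For $\sigma\in\{\pm1\}^k$ and $j=(u,b)$, write $\sigma_j=b\sigma_u$. The sample $Z_\sigma$ has the following records with attribute $j$.

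| Feature | Label 0 | Label 1 |
|---|---|---|
| $j$ | $2s$ | $2s$ |
| $1$ | $s-t\sigma_j$ | $3s$ |
| $0$ | $s+t\sigma_j$ | $0$ |

The remaining $n-18sk$ records have feature 1, label 1 and a fixed attribute. We order the records so that flipping $\sigma_u$ changes only $4t$ attributes: $2t$ negatives with feature 1 carry attribute $(u,-\sigma_u)$, and $2t$ negatives with feature 0 carry attribute $(u,\sigma_u)$.

Choose a mixture $p_\sigma$ with $\mathbb Ew=\rho\sigma$. Its predictions on the $4s$ negatives of any cell sum to $s(1+\rho\sigma_j)+s-t\sigma_j=2s$. Hence $\Gamma(p_\sigma)=0$, where we omit the superscript $Z_\sigma$.

*Decoding.* Given an output $f$, let $\lambda_j=f(1,j)-f(0,j)\le1$. Since $t\le s/2$,
$$n\big(err(f)-err(p_\sigma)\big)\ge\sum_j\big[(2s+t\sigma_j)(1-f(1,j))+(s+t\sigma_j)f(0,j)\big]\ge\frac s2\sum_j(1-\lambda_j).\tag{1}$$
The predictions of $f$ on the negatives of cell $j$ sum to $P_j=R_j-t\sigma_j\lambda_j$, where
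$$R_j=2sf(j,j)+sf(1,j)+sf(0,j)$$
depends only on $f$. Guess $\sigma_u$ to be the sign of $R_{u,1}-R_{u,-1}$, breaking ties in a fixed way. If this guess is wrong, then $|P_{u,1}-P_{u,-1}|\ge t(\lambda_{u,1}+\lambda_{u,-1})$. Let $M$ count the wrong guesses and let $\bar P$ be the mean of the $P_j$. Then
$$n\Gamma(f)=\frac12\sum_j|P_j-\bar P|\ge\frac12\sum_u|P_{u,1}-P_{u,-1}|\ge tM-\frac t2\sum_j(1-\lambda_j).\tag{2}$$
Adding (1) and (2) shows that the excess of $f$ is at least $tM/n=M/N$.

*Privacy.* We have $4t\epsilon\le8$. For small $c$, group privacy makes the outputs before and after flipping $\sigma_u$ satisfy the privacy inequality with parameters $(8,1/2)$. The two probabilities of guessing $\sigma_u$ wrongly therefore sum to at least $e^{-8}/2$. For uniform $\sigma$, this gives $\mathbb EM\ge e^{-8}k/4$. So some $Z_\sigma$ has expected excess $\Omega(k/N)=\Omega((d/(\epsilon n))^{1/3})$. □

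## 4 An Efficient Algorithm with Public Features

We now reach the rate of Theorem 1 in polynomial time.

**Theorem 2.** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$, and let $F$ be any audit objective. There is an oracle-efficient algorithm that is $(\epsilon,0)$-differentially private with public features and returns $\hat p\in\Delta(\mathcal H)$ with expected excess $O(\alpha)$ on every sample of size*
$$n\ge\frac{24d}{\epsilon\alpha^3}.$$

For $S\subseteq[n]$, write $\|v\|_S=\sum_{j\in S}|v_j|$, identifying a mixture with its vector of predictions.

A *solver* takes a list of pairs $(x_j,c_j)$ with $c_j\in[-1,1]$ and returns some $h\in\mathcal H$. We call it *$m$-accurate* if, on every list of length $\ell$, the expected value of $\sum_jc_jh(x_j)$ is within $\alpha(\ell+m)$ of the minimum. In this section the solver is the exact oracle for $\mathcal H$.

> **Algorithm 1** Relabel-and-Fit
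>
> **Input:** sample $Z$, accuracy $\alpha$, integer $m\le n$, a solver
>
> 1. Put each index in $S$ independently with probability $q=m/n$.
> 2. Draw $\theta\in[0,1]^S$ with density $\pi_{Z,S}(\theta)\propto\exp(-V_{Z,S}(\theta)/\alpha)$, where
> $$V_{Z,S}(\theta)=\min_{p\in\Delta(\mathcal H)}\big\{mF_Z(p)+\|\theta-p\|_S\big\}.$$
>
> **Output:** $\mathrm{Fit}\big((x_j,\theta_j)_{j\in S}\big)$

> **Algorithm 2** Fit
>
> **Input:** pairs $(x_j,\theta_j)_{j\in S}$
>
> **Initialize:** $T=1/\alpha^2$ and $c^1=0$
>
> **for** $t=1,\dots,T$:
> - Let $h_t$ be the solver's output on $(x_j,c_j^t)_{j\in S}$.
> - Let $c_j^{t+1}$ be $c_j^t+\alpha(h_t(x_j)-\theta_j)$, clipped to $[-1,1]$.
>
> **Output:** the uniform mixture $\hat p$ of $h_1,\dots,h_T$

We bound the running time first and the excess second.

**Lemma 3.** *The function $V_{Z,S}$ is convex. Step 2 can be implemented oracle-efficiently so that every event's probability is within a factor $e^{\pm\epsilon/4}$ of its probability under $\pi_{Z,S}$.*

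*Proof.* The expression being minimized is jointly convex in $(\theta,p)$ and is 1-Lipschitz in $\theta$ for the $\ell_1$ norm. So $V_{Z,S}$ is convex and 1-Lipschitz.

Let $K\subseteq[0,1]^n$ be the convex hull of the prediction vectors of $\mathcal H$. The oracle for $\mathcal H$ optimizes linear functions over this 0/1 polytope, so Fact 4 provides a separation oracle for it. For rational $\theta$, the number $V_{Z,S}(\theta)$ is the value of the linear program
$$\min\ mv+\sum_{j\in S}r_j\quad\text{subject to}\quad f\in K,\quad F_Z(f)\le v,\quad|\theta_j-f_j|\le r_j\ \ (j\in S).$$
Property 3 separates the constraint $F_Z(f)\le v$. By Fact 4 again, the value can be computed exactly in oracle-polynomial time. It does not depend on how the oracles break ties. Now apply Fact 3 to $V_{Z,S}/\alpha$. □

**Lemma 4.** *With an $m$-accurate solver, for every $S$ and $\theta$,*
$$\mathbb E\|\hat p-\theta\|_S\le\min_{p\in\Delta(\mathcal H)}\|p-\theta\|_S+\alpha(2|S|+m).$$

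*Proof.* Fix $j$ and $c\in[-1,1]$, and put $r_t=h_t(x_j)-\theta_j\in[-1,1]$. Clipping does not increase the distance to $c$, so
$$(c_j^{t+1}-c)^2\le(c_j^t-c)^2-2\alpha(c-c_j^t)r_t+\alpha^2 .$$
Summing gives $\sum_t(c-c_j^t)r_t\le\frac1{2\alpha}+\frac{\alpha T}2=\alpha T$. Take $c$ to be the sign of $\hat p(x_j)-\theta_j$ and sum over $j$:
$$\|\hat p-\theta\|_S\le\frac1T\sum_t\langle c^t,h_t-\theta\rangle+\alpha|S| .$$
For any fixed $p$, the conditional expectation of the $t$-th inner product is at most $\langle c^t,p-\theta\rangle+\alpha(|S|+m)$. Finally, $\langle c^t,p-\theta\rangle\le\|p-\theta\|_S$. □

**Lemma 5.** *If $m\ge d/\alpha^2$ and the solver is $m$-accurate, then Algorithm 1 has expected excess $O(\alpha)$.*

*Proof.* The excess is nonnegative, so the approximation in Lemma 3 multiplies its expectation by at most $e^{1/4}$. We may therefore assume exact sampling.

*The labels are close to a good mixture.* We use a standard scaling argument [cf. Kalai and Vempala, 2006]. Fix $S$ and let $U=V_{Z,S}-mF_Z^*$. This convex function is nonnegative, and it vanishes at the predictions $\theta^*$ of an optimal mixture. Put $J(b)=\int_{[0,1]^S}e^{-bU}$.

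For $b'\ge b>0$, shrinking the cube towards $\theta^*$ by the factor $b/b'$ and using convexity gives $J(b')\ge(b/b')^{|S|}J(b)$. So $b^{|S|}J(b)$ is nondecreasing, which means $-J'(b)/J(b)\le|S|/b$. At $b=1/\alpha$ this reads $\mathbb E[U(\theta)\mid S]\le\alpha|S|$.

Let $p_\theta$ attain the minimum in $V_{Z,S}(\theta)$. Then $U(\theta)$ is the sum of the nonnegative terms $m(F_Z(p_\theta)-F_Z^*)$ and $\|\theta-p_\theta\|_S$. Since $\mathbb E|S|=m$,
$$\mathbb EF_Z(p_\theta)\le F_Z^*+\alpha,\qquad\mathbb E\|\theta-p_\theta\|_S\le\alpha m .\tag{3}$$
Lemma 4 and the triangle inequality now give
$$\mathbb E\|\hat p-p_\theta\|_S\le5\alpha m.\tag{4}$$

*Mixtures that are close on $S$ are close on $Z$.* Let $\xi_j$ be independent random signs. Apply symmetrization to the independent indicators of $j\in S$, then contraction to the absolute value, and then Fact 5:
$$\begin{aligned}\mathbb E\sup_{p,p'}\Big[\frac{\|p-p'\|_{[n]}}n-\frac{\|p-p'\|_S}m\Big]&\le\frac2m\,\mathbb E\sup_{p,p'}\sum_{j\in S}\xi_j|p(x_j)-p'(x_j)|\\&\le\frac4m\,\mathbb E\sup_{h\in\mathcal H}\sum_{j\in S}\xi_jh(x_j)=O\Big(\frac{\mathbb E\sqrt{d|S|}}m\Big)=O(\alpha).\end{aligned}$$
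With (4), this yields $\mathbb E\|\hat p-p_\theta\|_{[n]}=O(\alpha n)$. Property 1 gives $F_Z(\hat p)\le F_Z(p_\theta)+\frac2n\|\hat p-p_\theta\|_{[n]}$, and (3) completes the proof. □

The class $\mathcal G$ plays no part in this bound because fairness is always audited on the whole sample. The subsample only has to identify a mixture.

*Proof of Theorem 2.* Take $m=d/\alpha^2$ and the exact solver. Lemmas 3 and 5 give efficiency and accuracy.

For privacy, fix $S$ and neighbors $Z,Z'$ with the same features. Property 2 gives $|V_{Z,S}-V_{Z',S}|\le3m/n$ everywhere. Hence
$$\pi_{Z,S}\le e^{6\tau}\pi_{Z',S},\qquad\text{where }\tau=\frac m{\alpha n}\le\frac\epsilon{24}.\tag{5}$$
Approximate sampling adds at most $\epsilon/2$ to the privacy loss. Algorithm 2 reads only $\theta$ and the public features, so it is post-processing. □

## 5 An Efficient Algorithm with Private Features

To protect the features as well, we keep Algorithm 1 and give it a private solver. Some assumption on $\mathcal H$ is now necessary, because a trivial $\mathcal G$ leaves ordinary private learning. We still assume nothing about $\mathcal G$. A *separator set* for $\mathcal H$ is a set of points on which any two distinct hypotheses differ somewhere.

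**Theorem 3.** *Let $F$ be any audit objective, let $|\mathcal H|\ge2$ and $\delta\in(0,1)$, and put $L=\sqrt{\ln(2/\delta)}$. There is a constant $C$ such that, in each case below, an $(\epsilon,\delta)$-differentially private algorithm returns $\hat p\in\Delta(\mathcal H)$ with expected excess $O(\alpha)$.*

1. *$\mathcal H$ is an explicit finite list and $n\ge CL\ln|\mathcal H|/(\epsilon\alpha^3)$.*
2. *$\mathcal H$ has a known separator set of size $s$ and $n\ge CLs^2/(\epsilon\alpha^3)$.*
3. *$\mathcal H$ has VC dimension $d$ and a proper agnostic learner on $m_0$ examples that is $(1,\delta\alpha^2/2)$-differentially private with expected excess error at most $\alpha$, and*
$$n\ge C\Big(\frac d{\epsilon\alpha^3}+\frac{Lm_0}{\epsilon\alpha^2}\Big).$$

*The algorithm is oracle-efficient. In case 1 the list counts as part of the input, and in case 3 the algorithm also calls the learner $1/\alpha^2$ times.*

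The difficulty is that the features of one sampled record affect the labels of all the others. Adding a record to $S$ can move $V/\alpha$ by as much as $1/\alpha$. The usual analysis of the exponential mechanism would then give a likelihood ratio exponential in $1/\alpha$. However, a private solver hides the record's own label, so we may integrate that label out. The ratio then becomes linear in $1/\alpha$.

**Lemma 6.** *Let $i\notin B\subseteq[n]$. Under $\pi_{Z,B\cup\{i\}}$, the marginal density of $(\theta_j)_{j\in B}$ is at most $(1+1/\alpha)\,\pi_{Z,B}$.*

*Proof.* Write $V=V_{Z,B}$ and $V^+=V_{Z,B\cup\{i\}}$. For $\theta\in[0,1]^B$, let $p_\theta$ attain $V(\theta)$ and put $u=p_\theta(x_i)$. The extra term in $V^+$ is nonnegative, and $p_\theta$ is a candidate in its minimum. So for $t\in[0,1]$,
$$V(\theta)\le V^+(\theta,t)\le V(\theta)+|t-u| .$$
Define $\omega(\theta)=\int_0^1e^{(V(\theta)-V^+(\theta,t))/\alpha}\,dt$. Then
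$$1\ge\omega(\theta)\ge\int_0^1e^{-|t-u|/\alpha}\,dt\ge\alpha(1-e^{-1/\alpha})\ge\frac\alpha{1+\alpha}.$$
Here we used that the last integral is smallest at $u\in\{0,1\}$, and that $e^{1/\alpha}\ge1+1/\alpha$. The marginal density equals $\pi_{Z,B}(\theta)\,\omega(\theta)/\mathbb E_{\pi_{Z,B}}\omega$, and the claim follows. □

A record is sampled with probability $m/n$, so this factor will cost $O(m/(\alpha n))$ in privacy. That is the order we already paid in (5).

Set $\epsilon_0=\alpha/(\sqrt8L)$ and $\delta_0=\delta\alpha^2/2$. We call a solver *private* if it is $(\epsilon_0,\delta_0)$-differentially private under adding or removing one pair. Appendix B constructs the solvers we need from standard mechanisms.

**Lemma 7.** *In the three cases of Theorem 3, an efficient, private, $m$-accurate solver exists whenever $m$ is at least, respectively,*
$$\frac{2\ln|\mathcal H|}{\alpha\epsilon_0},\qquad\frac{s^2}{\alpha\epsilon_0},\qquad\frac{2m_0}{\epsilon_0}.$$

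*Proof of Theorem 3.* Let $d$ be the VC dimension of $\mathcal H$. Let $m$ be the least integer that is at least both $d/\alpha^2$ and the bound in Lemma 7. We have $d\le\log_2|\mathcal H|$ in case 1 and $d\le s$ in case 2. So in every case a large enough $C$ ensures $\tau=m/(\alpha n)\le\epsilon/24$. Lemmas 3 and 5 give efficiency and accuracy, and it remains to prove privacy.

Given $h_1,\dots,h_{t-1}$, the cost $c_j^t$ depends only on $(x_j,\theta_j)$. Adding a pair to the input of Fit therefore adds one pair to each input of the solver. By Fact 2 with $\delta'=\delta/2$, Fit is $(1,\delta)$-differentially private under adding or removing a pair. Indeed, $T\delta_0=\delta/2$, and the first privacy parameter is at most $\frac12+2T\epsilon_0^2=\frac12+\frac1{4L^2}\le1$.

Let $Z,Z'$ differ in record $i$, fix an event $E$, and assume for now that sampling is exact. Let $Q_Z(B)$ be the probability of $E$ on input $Z$ given $S=B$. For $B\not\ni i$, the features in $B$ are the same in both samples, so the argument for (5) gives
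$$Q_Z(B)\le e^{6\tau}Q_{Z'}(B).\tag{6}$$
Next, use the privacy of Fit to remove the pair $(x_i,\theta_i)$, and apply Lemma 6 to the remaining labels:
$$Q_Z(B\cup\{i\})\le e\,(1+1/\alpha)\,Q_Z(B)+\delta.\tag{7}$$

Let $\bar Q_Z$ be the average of $Q_Z(B)$ over $B=S\setminus\{i\}$, a set that is independent of whether $i\in S$. Since $q=\alpha\tau\le1/24$, we have $eq(1+1/\alpha)\le2e\tau\le6\tau(1-q)$. By (7) and then (6),
$$\begin{aligned}\Pr[\mathcal A(Z)\in E]&\le(1-q)\bar Q_Z+eq(1+1/\alpha)\bar Q_Z+q\delta\\&\le(1+6\tau)\,e^{6\tau}(1-q)\bar Q_{Z'}+q\delta\\&\le e^{\epsilon/2}\Pr[\mathcal A(Z')\in E]+q\delta .\end{aligned}$$
The last step holds because $(1-q)\bar Q_{Z'}=\Pr[\mathcal A(Z')\in E,\ i\notin S]$. Approximate sampling changes each of the two probabilities by a factor of at most $e^{\epsilon/4}$. As $e^{\epsilon/4}q\le1$, the implemented algorithm is $(\epsilon,\delta)$-differentially private. □

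We finish with the constrained problem of Kearns et al. [2018] and Cummings et al. [2019]. The proof is in Appendix B.

**Corollary 1.** *Fix a rational $\gamma\ge0$ and $\beta\in(0,1)$, and let $r=\lceil\log_2(3/\beta)\rceil$. In Theorem 2 or 3, replace $\delta$ by $\delta/r$ in the hypotheses and multiply the required sample size by $O(r)$. Then there is an algorithm with the same privacy and efficiency guarantees and the following property. Whenever $OPT=\min\{err^Z(p):p\in\Delta(\mathcal H),\ \Gamma^Z(p)\le\gamma\}$ is defined, with probability at least $1-\beta$,*
$$err^Z(\hat p)\le OPT+O(\alpha)\qquad\text{and}\qquad\Gamma^Z(\hat p)\le\gamma+O(\alpha).$$

Suppose that $Z$ is drawn i.i.d. and $\mathcal G$ has VC dimension $d_{\mathcal G}$. With probability $1-\beta$, error and unfairness are uniformly within $\alpha$ of their population values once $n\ge\tilde O((d+d_{\mathcal G}+\ln(1/\beta))/\alpha^2)$ [Kearns et al., 2018]. Running Corollary 1 with $\gamma+\alpha$ then gives its guarantee on the population. The group class thus enters the sample size only through a term that is already present without privacy.

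## A Standard Tools

**Fact 1** (Exponential mechanism [McSherry and Talwar, 2007]). Suppose that a loss on a finite set $\mathcal R$ changes by at most $\Delta$ between neighbors. Sampling with weights $\exp(-\epsilon\cdot\mathrm{loss}/(2\Delta))$ is $(\epsilon,0)$-differentially private. The sampled loss exceeds the minimum by at most $2\Delta\ln|\mathcal R|/\epsilon$ in expectation, and by at most $2\Delta\ln(|\mathcal R|/\beta)/\epsilon$ with probability $1-\beta$.

**Fact 2** (Composition [Dwork et al., 2010] and group privacy). For any $\delta'>0$, an adaptive composition of $T$ mechanisms, each $(\epsilon_0,\delta_0)$-differentially private, has parameters
$$\Big(\epsilon_0\sqrt{2T\ln(1/\delta')}+T\epsilon_0(e^{\epsilon_0}-1),\ \ T\delta_0+\delta'\Big).$$
One may also simply add the parameters. On samples differing in $k$ records, an $(\epsilon,\delta)$-private algorithm satisfies the privacy inequality with parameters $(k\epsilon,ke^{k\epsilon}\delta)$.

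**Fact 3** (Sampling from a cube [Applegate and Kannan, 1991, Bassily et al., 2014]). Let $U$ be convex and $\Lambda$-Lipschitz on $[0,1]^k$, given by an evaluation oracle, and let $\eta\in(0,1]$. In time polynomial in $k$, $\Lambda$ and $1/\eta$, one can sample from a law that gives every event a probability within a factor $e^{\pm\eta}$ of its probability under the density proportional to $e^{-U}$.

**Fact 4** ([Grötschel et al., 1988, Theorem 6.4.9]). For rational polyhedra whose vertices or defining inequalities have polynomial encoding length, exact linear optimization and separation reduce to each other in oracle-polynomial time.

**Fact 5** (See [Vershynin, 2018, Section 8.3]). If $\mathcal H$ has VC dimension at most $d$, then for any points $x_1,\dots,x_\ell$ and independent random signs $\xi_j$,
$$\mathbb E\sup_{h\in\mathcal H}\sum_j\xi_jh(x_j)=O(\sqrt{d\ell}).$$

## B Omitted Proofs

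*Proof of Lemma 2.* For $v\ne0$, let $E_v=\{w\in\{\pm1\}^k:\langle v,w\rangle\ge\rho\|v\|_1\}$. By the separating hyperplane theorem, it suffices that $W$ meet every $E_v$.

Let $P$ be the uniform law on $\{\pm1\}^k$. Let $Q$ be the product law with means $2\rho\,\mathrm{sign}(v_u)$, taking $\mathrm{sign}(0)=1$. Under $Q$, the variable $\langle v,w\rangle/\|v\|_1$ has mean $2\rho$ and is at most 1, so $Q(E_v)\ge\rho$. By the Cauchy–Schwarz inequality,
$$\rho^2\le P(E_v)\,\mathbb E_P(dQ/dP)^2=P(E_v)(1+4\rho^2)^k\le P(E_v)\,e^{4\rho^2k}.$$
Thus $\lceil(k/\rho)^2e^{4\rho^2k}\rceil$ independent uniform points all miss a given $E_v$ with probability at most $e^{-k^2}$. For $k\ge2$ there are at most $2^{k^2}$ linear threshold functions on the cube [Muroga, 1971]. A union bound finishes the proof. □

*Proof of Lemma 7.* In case 1, apply Fact 1 to the total cost, with $\Delta=1$. The expected excess cost is at most $2\ln|\mathcal H|/\epsilon_0\le\alpha m$.

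In case 2, we use the method of Neel et al. [2019]. Append each separator point $u$ with an independent cost $\zeta_u\sim\mathrm{Lap}(s/\epsilon_0)$, and call the oracle. The expected excess cost is at most $\sum_u\mathbb E|\zeta_u|=s^2/\epsilon_0\le\alpha m$.

The minimizer $h$ is almost surely unique. Lower $\zeta_u$ by 1 where $h(u)=1$, and raise it by 1 elsewhere. This increases the lead of $h$ over every other hypothesis by at least 1, whereas adding or removing a pair changes that lead by at most 1. So after the shift, $h$ is the minimizer on the neighboring list. The shift changes the noise density by a factor of at most $e^{\epsilon_0}$, which proves privacy.

In case 3, pad a list of length $\ell$ to length $\max\{\ell,m\}$ with copies of a fixed point of cost zero. Draw $m_0$ entries independently and uniformly, label each 1 with probability $(1-c_j)/2$, and run the learner. On this distribution, the error of $h$ is a constant plus $\sum_jc_jh(x_j)/\max\{\ell,m\}$. Hence the solver is $m$-accurate.

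Adding or removing a pair moves this distribution by at most $1/m$ in total variation. Switch the $m_0$ draws from one distribution to the other, one at a time. Let $\psi(z)$ be the probability of a fixed event given that the draw being switched equals $z$. The learner's privacy gives $\sup\psi-\inf\psi\le(e-1)\inf\psi+\delta_0$. So each switch takes the probability of the event from $b$ to at most $(1+2/m)b+\delta_0/m$. After all the switches it is at most
$$e^{2m_0/m}\big(b+m_0\delta_0/m\big)\le e^{\epsilon_0}b+\delta_0,$$
since $2m_0/m\le\epsilon_0\le1/2$. □

*Proof of Corollary 1.* Let $F^\nu=\max\{err^Z-\nu,\ \Gamma^Z-\gamma\}$ and $v(\nu)=\min_pF^\nu(p)$. The function $v$ is nonincreasing and 1-Lipschitz. Each of its values has sensitivity at most $3/n$ and can be computed as in Lemma 3. We spend $\epsilon/3$ on each of three steps.

First, since $v(-2\alpha)\ge2\alpha$ and $v(OPT)\le0$, some $\nu\in\{-2\alpha,-\alpha,0,\dots,1\}$ has $|v(\nu)-2\alpha|\le\alpha/2$. Choose $\nu$ from this grid by Fact 1, with loss $|v(\nu)-2\alpha|$. With probability at least $1-\beta/3$ we get $\alpha\le v(\nu)\le3\alpha$, and in particular $\nu<OPT$.

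Second, run Algorithm 1 independently $r$ times on $F^\nu$, with privacy parameters $(\epsilon/(3r),\delta/r)$. By Markov's inequality, with probability at least $1-2^{-r}\ge1-\beta/3$, some run has $F^\nu\le v(\nu)+O(\alpha)$.

Third, select among the runs by Fact 1, with loss $F^\nu$. This loses at most $\alpha$ with probability at least $1-\beta/3$.

Both uses of Fact 1 need only $O((r+\ln(1/\alpha))/(\epsilon\alpha))$ records, which the hypothesis provides. The selected mixture satisfies $F^\nu(\hat p)=O(\alpha)$ with $\nu<OPT$, and this gives both inequalities. Privacy follows by adding the parameters, whether or not $OPT$ is defined. □
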